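# The Detection Boundary in Latent Supervised Learning

Claude

*Autonomous unpublished manuscript*

This article determines how many observations are needed to show that a latent subgroup exists. A surrogate variable has one distribution on an unknown halfspace of probability $p$ in $\mathbb R^d$ and another elsewhere, with Kullback–Leibler divergence $K$ between the two. For arbitrary covariates and a small subgroup, the minimax detection boundary is $npK=\lfloor d/2\rfloor\log(1/p)$, and the constant is exact. The dimension may be fixed or as large as $\exp(p^{-o(1)})$, and the signal may be fixed or vanishing. Above the boundary, an adaptive rank test over a data-driven sieve succeeds. Below it, there is a covariate distribution under which every test fails, even if that distribution is known. For balanced groups, $nK$ must be of order $d$ up to a logarithm, whereas order $\sqrt d$ suffices for Gaussian covariates. A polynomial-time test succeeds once $np^2K$ is of order $d\log d$, which is optimal up to logarithms among low-degree statistics.

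KEY WORDS: Change-plane; Minimax testing; Scan statistic; Subgroup detection; Unpredictable paths; Upper bound theorem.

## 1. INTRODUCTION

This article studies the question that precedes any use of latent supervised learning: is there a subgroup to be learned? In the change-line classification problem of Wei and Kosorok (2013), a hyperplane in the covariate space defines two classes, which are seen only through a continuous surrogate. Their estimator always returns two groups. When discussing model checking, they identify the splitting of a homogeneous sample as the more serious error, and they suggest diagnostics for it. A trial that searches $d$ baseline measurements for a small group of responders faces the same issue. It needs a test, and a sample size that does not rely on a model for the covariates.

The main result supplies both. For a subgroup containing a small fraction $p$ of the population, the sample size

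$$n=\frac{\lfloor d/2\rfloor\log(1/p)}{pK}$$

is sufficient for every covariate distribution and necessary for some, up to a factor $1+o(1)$. For a normal shift, $K=(\mu_1-\mu_2)^2/(2\sigma^2)$. A hyperplane has $d$ free parameters, but only half of them are charged for.

Necessity is the harder part when $d$ grows. Testing is usually much cheaper than estimation in high dimensions, because evidence can be pooled over many directions without identifying any of them. The covariates constructed here make such pooling useless. The same construction gives nearly sharp bounds for balanced groups and for low-degree tests.

Section 2 sets up the problem, and Sections 3 and 4 review earlier work and standard tests. Two new tests are defined in Section 5. Section 6 establishes the boundary, Section 7 treats computation, and Section 8 lists what remains open. Supporting lemmas are in the Appendix.

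## 2. THE MODEL

Let $X\in\mathbb R^d$, $d\ge2$, have an arbitrary distribution $Q$, and let $A=\{x:\omega^Tx-\gamma\ge0\}$. The data are $n$ independent copies of $(X,Y)$, where

$$Y\mid X\sim F_1\ \text{ if }X\in A,\qquad Y\mid X\sim F_2\ \text{ if }X\notin A. \tag{1}$$

Wei and Kosorok take $F_1$ and $F_2$ to be normal. The null hypothesis $H_0$ is that $F_1=F_2$, so that $Y$ is independent of $X$ with an unspecified distribution. Under the alternative, $p=Q(A)\in(0,1/2]$, and the signal is measured by

$$K=\int\log\frac{dF_1}{dF_2}\,dF_1,\qquad \delta^2=\int\Big(\frac{dF_1}{dF_2}-1\Big)^2dF_2 .$$

Limits are taken as $n\to\infty$. The level $\alpha$ is fixed, and everything else may depend on $n$. Write $[m]=\{1,\dots,m\}$.

Let $P_0$ be the null distribution of the sample with $X\sim Q$ and $Y\sim F=pF_1+(1-p)F_2$. The subgroup is called *undetectable* if there are distributions $Q$ with smooth positive densities, and priors on the halfspaces with $Q(A)=p$, such that the total variation distance between $P_0$ and the prior mixture tends to zero. Every level-$\alpha$ test then has power at most $\alpha+o(1)$ against some such halfspace, even if it is given $Q$, $p$, $F_1$ and $F_2$.

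## 3. RELATED WORK

Fan, Song, and Lu (2017) proposed a supremum score test for a change-plane, and Liu et al. (2024) an averaged score test. These articles derive null distributions and local power for particular statistics. No minimax boundary for the problem appears to be known. For estimation, see Mukherjee, Banerjee, and Ritov (2021) and Kang et al. (2022).

Exact constants are known for scans over intervals, rectangles and similar shapes in fixed dimension (Arias-Castro, Donoho, and Huo 2005; Walther 2010). The scan below borrows scale-dependent thresholds from Dümbgen and Spokoiny (2001) and the use of ranks from Arias-Castro et al. (2018). The factor $\lfloor d/2\rfloor$ comes from McMullen's (1970) upper bound theorem, through the sampling argument of Clarkson and Shor (1989).

In property testing, deciding whether noiseless labels come from a halfspace is essentially as hard as learning it (Blais, Ferreira Pinto, and Harms 2021; Chen et al. 2026). Those results concern exact labels and an unknown covariate distribution. They do not give the dependence on signal strength.

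The lower bounds here use multiscale random paths that rarely meet. This idea is due to Benjamini, Pemantle, and Peres (1998) and Häggström and Mossel (1998). Arias-Castro et al. (2008) used it for detecting a path in a lattice. The new steps are to encode such a path in one hyperplane, and to do so without losing the constant.

## 4. OFF-THE-SHELF SOLUTIONS

### 4.1 Regression and Sliced Inverse Regression

With Gaussian covariates and fixed $p$, a chi-squared test on the slice means of $X$ succeeds when $n\delta^2\gg\sqrt d$. Theorem 2 shows that no test has such a guarantee for general covariates.

### 4.2 Mixture Tests

One may count the normal components in the distribution of $Y$. This does not show that the covariates define a subgroup, since $Y$ has the same marginal distribution under $P_0$ as under (1).

### 4.3 Supremum and Average Tests

The usual Vapnik–Chervonenkis (VC) entropy bound charges a supremum test $d\log(1/p)$, about twice the correct amount. Averaging squared scores over hyperplanes avoids the search and gives a statistic of degree two. Theorem 4 shows that such statistics lose a factor $1/p$, up to logarithms.

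## 5. METHODOLOGY

Both tests use only the ranks of the $Y_i$, with ties broken at random. Neither requires $Q$, $p$, $F_1$ or $F_2$.

### 5.1 The Sliced Likelihood Ratio

Divide the sample into $H$ slices, slice $h$ holding the ranks in $((h-1)n/H,\,hn/H]$. For $S\subset[n]$, let $\pi_h(S)$ be the fraction of $S$ in slice $h$, and put $\pi_h=\pi_h([n])$. Define $G_H(\emptyset)=0$ and

$$G_H(S)=|S|\sum_{h=1}^H\pi_h(S)\log\frac{\pi_h(S)}{\pi_h}.$$

If $S$ depends only on the covariates, then under $H_0$ and given the covariates,

$$E\exp\{tG_H(S)\}\le(1-t)^{-(H-1)},\qquad 0\le t<1. \tag{2}$$

Agrawal (2020) proves (2) for multinomial counts. Here the counts come from sampling without replacement, which can only decrease the mean of a convex function (Hoeffding 1963, theorem 4, whose proof applies to vector sums).

### 5.2 The Sieve

For each scale $s=1,\dots,\lceil\log_2n\rceil$, let $n_s=\min(n,\,ds^22^s)$, and let $H_s$ be the largest power of two not exceeding $\sqrt s$.

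1. List the subsets of $X_1,\dots,X_{n_s}$ that are cut out by a halfspace and have at most $2ds^2$ members.
2. For each, choose one such halfspace, using only these $n_s$ points.
3. Let $\mathcal S_s$ consist of the subsets of $[n]$ that the chosen halfspaces cut from the full sample.

The *sliced scan test* rejects if, for some $s$ and some $S\in\mathcal S_s$,

$$\frac{s}{s+1}\,G_{H_s}(S)\ge\log\frac{|\mathcal S_s|}{\alpha}+(H_s+1)\log(s+1). \tag{3}$$

By (2) and Markov's inequality, its level is at most $\alpha\sum_s(s+1)^{-2}\le\alpha$ for every $n$.

### 5.3 A Polynomial-Time Test

The sieve is exponentially large in $d$. The second test replaces it by weighted least squares, using the scaling of Forster (2002).

The following is theorem 1.5 of Diakonikolas, Tzamos, and Kane (2022), with accuracy $1/2$. Given $n$ nonzero vectors $x_i\in\mathbb R^b$, a randomized polynomial-time algorithm finds, with high probability, one of two objects:

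- an invertible $B$ such that the unit vectors $Bx_i/\|Bx_i\|$ have second moment matrix at least $I/(2b)$;
- a proper subspace $V$ containing more than $(n/b)\dim V$ of the vectors.

The output can be checked, and the algorithm repeated if it fails. Apply it to $x_i=(1,X_i)$, restricting to the subspace and its points whenever one is returned. The ratio of points to dimension never falls below $n/(d+1)$. Give the surviving points weight $1/\|Bx_i\|$ and the others weight zero. Let $\Pi$ be the hat matrix of the design whose rows are the $x_i$ multiplied by their weights. Then

$$\max_{i,j}|\Pi_{ij}|=\max_i\Pi_{ii}\le\kappa:=2(d+1)/n .$$

For $h\in[d]$, let $R^h\in\mathbb R^n$ be the centered indicator of the observations with rank at most $hn/d$. Put $k=\lceil\log d\rceil$. The *leverage test* rejects if

$$T:=\sum_{h=1}^d\sum_{j=1}^n(\Pi R^h)_j^{2k}\ \ge\ 4dn(2k\kappa)^k/\alpha. \tag{4}$$

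Under $H_0$, the entries of $R^h$ are negatively associated (Joag-Dev and Proschan 1983). Hoeffding's inequality therefore applies to the positive and negative parts of each row of $\Pi$. Since each row has squared norm at most $\kappa$,

$$P\{|(\Pi R^h)_j|\ge x\}\le4e^{-x^2/(2\kappa)} .$$

Each term of $T$ thus has mean at most $4\,k!\,(2\kappa)^k\le4(2k\kappa)^k$, and the level is at most $\alpha$.

### 5.4 Illustrative Example

Let $X=(W,W^2,\dots,W^d)$ with $W$ uniform on $[0,1]$. Any union of $\lfloor d/2\rfloor$ intervals of $W$ is a halfspace. Hiding each interval in one of $1/p$ positions produces the entropy $\lfloor d/2\rfloor\log(1/p)$.

This example is least favorable for fixed $d$. When $d$ is a power of $1/p$, it becomes a sparse mixture problem, in which pooling over intervals beats the scan (Donoho and Jin 2004). Two devices below prevent pooling. A random path hides which coordinates carry the intervals for each subject. A random codeword hides which subjects in an interval belong to the subgroup.

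## 6. THE DETECTION BOUNDARY

Two assumptions are used.

**(A1)** $F_2$ is continuous, and $\delta$ is positive and bounded. Writing $1+\delta g_n$ for the density of $F_2(Y)$ when $Y\sim F_1$, the sequence $g_n$ is relatively compact in $L^2[0,1]$.

**(A2)** $p^c\log d\to0$ for every $c>0$.

Assumption (A1) holds for any fixed pair of distinct continuous distributions with $\delta<\infty$. It also holds for distinct normal distributions, including local alternatives, if $|\mu_1-\mu_2|/\sigma_2$ is bounded and $\sigma_1^2/\sigma_2^2$ stays in a compact subset of $(0,2)$. Assumption (A2) holds if $p\to0$ and $d$ is at most any fixed power of $1/p$, and it allows much larger $d$.

By passing to subsequences, it may be assumed in proofs that $\delta\to\delta_\infty$ and $g_n\to g$ in $L^2$. Put $\varphi(x)=x\log x-x+1$, $\Phi_\delta(x)=\varphi(1+\delta x)/\delta^2$ and $\Phi_0(x)=x^2/2$. Since $\Phi$ is jointly continuous and $0\le\Phi_\delta(x)\le x^2$,

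$$\frac K{\delta^2}\to\int_0^1\Phi_{\delta_\infty}(g)>0,\qquad \frac{F_1(y)-F_2(y)}\delta=\int_0^{F_2(y)}g+o(1), \tag{5}$$

the second statement holding uniformly in $y$. Hence $K$, $\delta^2$ and $\|F_1-F_2\|_\infty^2$ have the same order.

**Theorem 1.** *Assume (A1) and $p\to0$, and let*

$$\beta_n=\frac{npK}{\lfloor d/2\rfloor\log(1/p)} .$$

*(a) If $\liminf\beta_n>1$, the power of the sliced scan test tends to one, for every sequence of covariate distributions and halfspaces with $Q(A)=p$.*

*(b) If $\limsup\beta_n<1$ and (A2) holds, the subgroup is undetectable.*

The next result covers larger subgroups and needs neither assumption.

**Theorem 2.** *Let $d\to\infty$. The subgroup is undetectable if $np\delta^2=o(d/\log d)$. It is also undetectable if $p\le(\log d)^{-3}$ and $np\delta^2\le d\log(1/p)/100$.*

Under (A1), the boundary for $npK$ therefore has order $d\log(1/p)$ throughout $p\le(\log d)^{-3}$. For fixed $p$ it lies between the orders $d/\log d$ and $d$. The upper order is standard: by the VC maximal inequality, all covariances between halfspace indicators and indicators $1\{Y\le y\}$ can be estimated within $O(\sqrt{d/n})$.

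### 6.1 The Upper Bound

If weights $c_i$ depend only on the covariates and sum to zero, then, uniformly in $y$,

$$\sum_ic_i1\{Y_i\le y\}=\{F_1(y)-F_2(y)\}\sum_{i:X_i\in A}c_i+O_P(\|c\|_2). \tag{6}$$

The first term is the conditional mean. Symmetrization and Doob's inequality bound the conditional expected supremum of the remainder by $4\|c\|_2$.

*Proof of Theorem 1(a).* Choose $s$ with $2^{-s-1}<p\le2^{-s}$. This scale is among those used, because $np\to\infty$. By Lemma 1,

$$\log|\mathcal S_s|\le\lfloor d/2\rfloor s\log2+O(d\log s).$$

The right side of (3) is thus at most $(1+o(1))\lfloor d/2\rfloor\log(1/p)$. It suffices to find $S\in\mathcal S_s$ with $G_{H_s}(S)\ge(1-o_P(1))npK$.

The number of $i\le n_s$ with $X_i\in A$ is binomial with mean at most $ds^2$. With probability tending to one, this subset is listed in step 1. Let $\hat A$ be its chosen halfspace and $S$ the resulting member of the sieve. Put $S_A=\{i\le n:X_i\in A\}$.

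If $n_s=n$, then $S=S_A$. Otherwise use the bound of Blumer et al. (1989): with probability at least $1-1/s$, every halfspace that agrees with $A$ on $n_s$ sample points has error $O(\{d\log(n_s/d)+\log s\}/n_s)$. This error is $O(p/s)$. The remaining covariates are independent of $\hat A$, so $|S\triangle S_A|=o_P(np)$. In both cases $|S|/(np)\to1$ in probability.

Apply (6) with $c_i=1\{i\in S\}/|S|-1/n$. The sum over $S_A$ tends to one. Also $\|c\|_2\le|S|^{-1/2}=o_P(\delta)$, because $np\delta^2\ge npK\to\infty$.

Fix a power of two $H$. Since $p\to0$, the slice boundaries, transformed by $F_2$, converge to $h/H$. By (5) and (6), $\{\pi_h(S)/\pi_h-1\}/\delta$ converges in probability to the average of $g$ over $((h-1)/H,h/H]$. If $\bar g_H$ is the step function of these averages, then

$$\frac{G_H(S)}{npK}\to\frac{\int\Phi_{\delta_\infty}(\bar g_H)}{\int\Phi_{\delta_\infty}(g)}\quad\text{in probability}.$$

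The limit tends to one as $H\to\infty$, since $\bar g_H\to g$ in $L^2$. Finally, $H_s\to\infty$, and refining the slices cannot decrease $G$. □

### 6.2 Least Favorable Covariates

A *block* consists of a random element $Z$, a feature map $\phi$ into $\mathbb R^b$, and a prior for $v\in\mathbb R^b$. For each $v$, it is required that $v^T\phi(Z)\ne0$ almost surely and that $B_v=\{z:v^T\phi(z)>0\}$ have probability $p$. Write

$$\rho(v,v')=P(Z\in B_v\cap B_{v'})-p^2 .$$

Fix $\epsilon\in(0,1]$. Take $m\ge2$ and $m'=\lfloor(1+3\epsilon)m\rfloor$ with $m'b\le d$. Each subject carries a uniform group label $U\in[m]$ and, independently, independent copies $Z_1,\dots,Z_{m'}$ of $Z$. The prior draws the increasing path $J:[m]\to[m']$ of Lemma 2 and, independently, $v_1,\dots,v_m$ iid from the block prior. The subgroup is

$$\{Z_{J(U)}\in B_{v_U}\}. \tag{7}$$

By Lemma 3, the event (7) is a halfspace for suitable covariates in $\mathbb R^d$, up to an error of arbitrarily small probability. Taking that probability below $n^{-2}$ changes the mixture by at most $1/n$ in total variation. It therefore suffices to treat the experiment in which $(U,Z_1,\dots,Z_{m'},Y)$ is observed and (7) is exact. The sample size may also be taken to be Poisson with mean $n^*=n+n^{2/3}$, since it then exceeds $n$ with probability tending to one. The $m$ groups become independent, each with expected size $\lambda=n^*/m$.

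Let $f=dF_1/dF_2$ and $\psi=(f-1)/(1-p+pf)$. An observation with subgroup indicator $\chi$ has likelihood ratio $1+(\chi-p)\psi(Y)$ against the null. Moreover,

$$E_0\psi=0,\qquad\Delta^2:=E_0\psi^2\le2\delta^2 .$$

Define

$$L_{uj}(v)=\prod_{i:U_i=u}\big[1+(1\{Z_{ij}\in B_v\}-p)\psi(Y_i)\big],\qquad L_{uj}=E_vL_{uj}(v).$$

The mixture has likelihood ratio $L=E_J\prod_uL_{u,J(u)}$. For a Poisson sample of mean size $\lambda$, one has $E\prod_ia_i=\exp\{\lambda(Ea_1-1)\}$. Hence

$$E_0L_{uj}(v)L_{uj'}(v')=\begin{cases}\exp\{\lambda\Delta^2\rho(v,v')\},&j=j',\\ 1,&j\ne j'.\end{cases} \tag{8}$$

Lemma 4 shows that $E_0|L-1|\to0$ if there are functions $\tilde L_{uj}$ of the data in group $u$, and numbers $\eta,\theta\ge0$, such that $0\le\tilde L_{uj}\le L_{uj}$ and

$$E_0\tilde L_{uj}\ge1-\eta,\qquad E_0\tilde L_{uj}^2\le1+\theta,\qquad m\eta\to0,\qquad\theta\log^2m\to0. \tag{9}$$

Thus (9) implies that the subgroup is undetectable.

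### 6.3 The Lower Bounds

*Proof of Theorem 1(b).* Write $\ell=\log(1/p)$. Choose constants $\epsilon\in(0,1/5)$ and $C\ge1$ such that eventually $\beta_n\le1-5\epsilon$ and $\delta^2\le CK$. Put $t=\epsilon/C$. Along subsequences, either $d$ is constant or $d\to\infty$.

*The block.* Take positive integers $r,a,\tau$. Let $Z=(V,W)$, where the tag $V$ is uniform on $[\tau]\times[a]$ and $W$ is independent and uniform on $[0,1]$. Cut $[0,1]$ into $r$ equal segments. In each, mark $q=\lfloor1/(ap)\rfloor$ disjoint intervals of length $ap/r$, called slots.

The prior picks a word $w$ uniformly from a set $\mathcal W\subset[a]^\tau$, and independently one uniform slot in each segment. The set $B_v$ requires that $V$ lie in the graph $\{(i,w_i):i\in[\tau]\}$ and that $W$ lie in a chosen slot. It has probability $p$. If the chosen slots are $(x_i,x_i')$, it is the set where

$$-\prod_{i=1}^r(W-x_i)(W-x_i')-2\cdot1\{V\notin\text{graph of }w\}$$

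is positive. This expression is linear in $W,\dots,W^{2r}$ and the tag indicators, so $b=2r+a\tau$.

Let $L_w$ be the average of $L_{uj}(v)$ over the slots for a given word. In both cases below, $a$ is constant, $rp^c\to0$ for every $c>0$, and eventually

$$\lambda pK/r\le(1-2\epsilon)\ell. \tag{10}$$

It follows that eventually $(\lambda p/r)(K+t\delta^2+2p\delta^2)\le(1-\epsilon)\ell$ and $q\ge1/(2ap)$. Lemma 5 gives

$$E_0L_w^{1+t}\le\{1+(2a)^tp^{t\epsilon}\}^r\to1. \tag{11}$$

*Constant dimension.* Use one block and no path, with $a=\tau=1$, $r=\lfloor d/2\rfloor$ and $\lambda=n^*$. Then (10) holds. The constant feature is absorbed into $\gamma$, so $2r\le d$ coordinates suffice. The last paragraph of the proof of Lemma 3 supplies a smooth density.

The likelihood ratio is $L_w$. The convex function $x^{1+t}-1-(1+t)(x-1)$ is positive except at $x=1$, and by (11) its mean at $L_w$ tends to zero. So $L_w\to1$ in probability. Since $E_0L_w=1$, the convergence also holds in $L^1$.

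*Growing dimension.* Take

$$r=\lceil\log^2d\rceil,\qquad a=\lceil8C\rceil,\qquad\tau=\big\lceil a^2(\tfrac12+\tfrac1t)\log d\big\rceil,\qquad m=\Big\lfloor\frac d{(1+3\epsilon)b}\Big\rfloor .$$

Then $b\sim2r$ and $mr\sim d/\{2(1+3\epsilon)\}$, which gives (10). Assumption (A2) gives $rp^c\to0$.

By Hoeffding's inequality, a fraction at most $e^{-2\tau/a^2}$ of all words agree with a given word in more than $2\tau/a$ places. Greedy selection therefore yields a set $\mathcal W$ whose distinct words agree in at most $2\tau/a$ places, with

$$|\mathcal W|\ge e^{2\tau/a^2}\ge d\,\Gamma,\qquad\Gamma:=d^{2/t}.$$

For distinct $w,w'\in\mathcal W$, the tag lies in both graphs with probability at most $2/a^2$. Each slot chosen by both $v$ and $v'$ thus adds at most $2p/(ar)$ to $\rho(v,v')$. By (10), it adds at most $4C\ell/a\le\ell/2$ to $\lambda\Delta^2\rho(v,v')$. Slots coincide independently across segments with probability $1/q$, so (8) gives

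$$E_0L_wL_{w'}\le(1+p^{-1/2}/q)^r\le\exp(2ar\sqrt p).$$

Now define

$$\tilde L_{uj}=\frac1{|\mathcal W|}\sum_{w\in\mathcal W}L_w1\{L_w\le\Gamma\}.$$

By (11), eventually $1-E_0\tilde L_{uj}\le2\Gamma^{-t}=2/d^2$. Separating equal and unequal words gives

$$E_0\tilde L_{uj}^2\le\Gamma/|\mathcal W|+\exp(2ar\sqrt p)=1+O(1/d+r\sqrt p).$$

Since $m\le d$ and $\sqrt p\,\log^4d\to0$, condition (9) holds. □

*Proof of Theorem 2.* Let $Z$ be uniform on a circle of circumference one, and let $\phi(Z)=(1,\cos2\pi Z,\sin2\pi Z)$. Let $B_v$ be an arc of length $p$ with a uniform center. Take $\epsilon=1$ and $m=\lfloor d/12\rfloor$.

For independent arcs, $E\rho=0$, $|\rho|\le p$ and $E\rho^2\le p^3$. Put $x=\lambda p\Delta^2$, which is eventually at most $25np\delta^2/d$. By (8) and Taylor's formula,

$$E_0L_{uj}^2\le1+px^2e^x .$$

Under the first hypothesis, $x=o(1/\log d)$. Under the second, $e^x\le p^{-1/4}$ and $\log^2d\le p^{-2/3}$. Either way, $px^2e^x\log^2d\to0$, so (9) holds with $\tilde L_{uj}=L_{uj}$. □

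*Remark 1.* The chi-squared divergence of $F$ from $F_2$ is $p^2\delta^2$. When $np^2\delta^2\to0$, the lower bounds therefore also hold against the simple null $Y\sim F_2$. In particular, Theorem 1 remains exact for a single normal null when $dp\log(1/p)\to0$, which includes every fixed dimension.

*Remark 2.* The proof of Theorem 1(b) uses (A1) only through $\delta^2=O(K)$, and no lower bound uses that $Y$ is real. Taking $Y$ to be the pair of a randomized treatment and an outcome gives lower bounds for detecting a subgroup with a different treatment effect.

## 7. COMPUTATION

**Theorem 3.** *Assume (A1) and $d\to\infty$. If $np^2\|F_1-F_2\|_\infty^2\ge30\,d\log d$, the power of the leverage test tends to one, for every sequence of covariate distributions and halfspaces with $Q(A)=p$.*

*Proof of Theorem 3.* The argument uses a projection device from the theory of $\ell_1$ embeddings (Cohen and Peng 2015). Lower $\gamma$ slightly, so that no sample point lies on the hyperplane and no label changes. Let $a_i$ be $\omega^TX_i-\gamma$ times the weight of point $i$, scaled so that $\|a\|_1=1$. Then $\Pi a=a$. Consequently $\|a\|_\infty\le\kappa$ and $\|a\|_2^2\le\kappa$. By Jensen's inequality,

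$$(a^TR^h)^{2k}=(a^T\Pi R^h)^{2k}\le\sum_j|a_j|(\Pi R^h)_j^{2k}\le\kappa T .$$

So (4) holds as soon as some $|a^TR^h|$ exceeds

$$\{8d(d+1)/\alpha\}^{1/(2k)}\sqrt{2k\kappa}=(2e+o(1))\sqrt{d\log d/n}.$$

Let $\bar a$ be the mean of the $a_i$, and let $y_h$ be the order statistic of rank $\lfloor hn/d\rfloor$. Then $a^TR^h$ is the left side of (6) with $c_i=a_i-\bar a$ and $y=y_h$. Let $\hat p$ be the sample fraction in $A$. Because $a_i\ge0$ on $A$ and $a_i\le0$ elsewhere,

$$\sum_{i:X_i\in A}c_i=\sum_ia_i(1\{X_i\in A\}-\hat p)\ge\min(\hat p,1-\hat p)=(1+o_P(1))p .$$

The points $F_2(y_h)$ become dense in $[0,1]$, since $d\to\infty$ and $dF_2/dF\le2$. By (5) and (6),

$$\max_h|a^TR^h|\ge(1-o_P(1))\,p\,\|F_1-F_2\|_\infty-O_P(\sqrt{d/n}).$$

The result follows from $4e^2<30$. □

For fixed $p$, Theorem 3 matches Theorem 2 up to logarithms. For small $p$ it needs an extra factor $1/p$, and the next result gives evidence that efficient tests must pay this factor.

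Say that a statistic has *degree* $D$ if it is a sum of terms in $L^2(P_0)$, each depending on at most $D$ responses and on the covariates in any way. With known quantiles of $F$ in place of ranks, the statistic in (4) has degree $2\lceil\log d\rceil$. Failure of low-degree statistics is a standard indication of computational hardness, though not a proof of it (Kunisky, Wein, and Bandeira 2019). For Gaussian covariates and binary labels, Diakonikolas et al. (2023) obtained a statistical query lower bound of order $\sqrt d/p^2$.

**Theorem 4.** *Suppose $D\ge1$ and $D(1+np^2\delta^2)\log^5(d/p)=o(d)$. There are covariate distributions, and priors on halfspaces of probability $p$ with mixture $P_1$, such that*

$$|E_1T-E_0T|\le o(1)\,\{\mathrm{var}_0(T)\}^{1/2}$$

*uniformly over statistics $T$ of degree $D$.*

*Proof of Theorem 4.* Here the sample size is exactly $n$. Expand the likelihood ratio $E_A\prod_i[1+(1\{X_i\in A\}-p)\psi(Y_i)]$ over subsets of $[n]$. The terms are orthogonal, and those indexed by more than $D$ observations are orthogonal to $T$. By the Cauchy–Schwarz inequality, it suffices to show that

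$$E\sum_{j=1}^D\binom nj(\Delta^2|\bar\rho|)^j\to0, \tag{12}$$

where $\bar\rho=Q(A\cap A')-p^2$ for two independent draws from the prior. For each $n$, the sum is uniformly continuous in $\bar\rho$. By Lemma 3, the sets (7) may therefore be used. For these,

$$\bar\rho=\frac1m\sum_{u:J(u)=J'(u)}\rho(v_u,v_u').$$

Put $k=\lfloor\log_2(1/p)\rfloor$ and $\tau=\lceil2k^2(D+2)\log(d/p)\rceil$. Let $Z$ consist of $k$ independent uniform tags in $[\tau]\times[2]$ and an independent uniform $W\in[0,1]$. For a uniform word $w\in[2]^\tau$, let $B_v$ be the set where

$$2^kp-W-\#\{\text{tags outside the graph of }w\}>0 .$$

This set has probability $p$, and the expression is linear in $1$, $W$ and the tag counts. Hence $b=2\tau+2=O(D\log^3(d/p))$. Take $\epsilon=1$ and $m=\lfloor d/(4b)\rfloor$.

Suppose that for every $u$, the words of $v_u$ and $v_u'$ agree in at most $(1+1/k)\tau/2$ places. Then each intersection has probability at most $e\,4^{-k}\le11p^2$. So $|\bar\rho|\le11p^2N/m$, with $N$ as in Lemma 2. This event contributes at most $E\exp(22np^2\delta^2N/m)-1$ to (12). The contribution tends to zero by Lemma 2, because $np^2\delta^2(\log m)^2/m\to0$.

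By Hoeffding's inequality, the complementary event has probability at most $me^{-\tau/(2k^2)}\le d(d/p)^{-D-2}$. Eventually $n\Delta^2|\bar\rho|\le2np\delta^2\le d/p$, so the sum in (12) never exceeds $e(d/p)^D$. This event contributes at most $e/d$. □

## 8. DISCUSSION

For a small subgroup, a search over hyperplanes is an asymptotically minimax test, including its constant. The savings that pooling offers for Gaussian covariates come from the design, and they cannot be promised without assumptions on it.

Several questions remain open. For fixed $p$, the bounds differ by a factor $\log d$, and it is not known whether order $d$ is necessary. Assumption (A1) excludes a normal subgroup whose variance is at least twice that of the other class, since $\delta$ is then infinite. Theorem 4 concerns low-degree statistics only. Finally, the least favorable covariates vary over an enormous range of scales. It would be useful to know which mild conditions on $Q$ restore the $\sqrt d$ rate.

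## APPENDIX: PROOFS

**Lemma 1.** *Among $N>d$ points in $\mathbb R^d$, the number of subsets with at most $k$ members that are cut out by a halfspace is at most*

$$2(2e)^d(1+k/d)^d\binom N{\lfloor d/2\rfloor}.$$

*For $N\le d$ the number is at most $2^d$.*

*Proof of Lemma 1.* This is the Clarkson–Shor argument with the dependence on $d$ retained. Each subset can be separated strictly, so the points may be perturbed into general position.

The affine functions that weakly separate a given subset form a pointed cone. An extreme ray of this cone is an oriented hyperplane through $d$ of the points. The subset consists of the points on its positive side and some of those $d$ points. The count is thus at most $2^dM$, where $M$ is the number of such hyperplanes with at most $k$ points on the positive side.

Retain each point independently with probability $\pi=d/(k+d)$. A hyperplane counted by $M$ keeps its $d$ points and loses all its positive points with probability at least $\pi^d(1-\pi)^k\ge\pi^de^{-d}$. It then supports a facet of the convex hull of the $N'$ retained points.

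Put $r=\lfloor d/2\rfloor$. By the upper bound theorem, a $d$-polytope with at most $N'$ vertices has at most $2\binom{N'}r$ facets. This bound also covers the two orientations when $N'=d$. Taking expectations gives $M\pi^de^{-d}\le2\binom Nr\pi^r$. □

**Lemma 2.** *Let $m\ge2$, $\epsilon\in(0,1]$ and $\Lambda=\lceil\log_2m\rceil+1$. There is a random strictly increasing map $J:[m]\to[\lfloor(1+3\epsilon)m\rfloor]$ with the following property. If $J'$ is an independent copy and $N=\#\{u:J(u)=J'(u)\}$, then*

$$E(1+\theta)^N\le(1-8\Lambda^2\theta/\epsilon)^{-1}\qquad\text{for }0\le\theta<\epsilon/(8\Lambda^2).$$

*Proof of Lemma 2.* For each level $s=0,\dots,\Lambda-1$, place independent uniform $[0,\epsilon2^s/\Lambda]$ variables at the multiples of $2^s$, and interpolate linearly between these knots. Let $\xi$ be the sum of the $\Lambda$ independent functions. It is $\epsilon$-Lipschitz, and $0\le\xi\le2\epsilon m$. Thus

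$$J(u)=\lfloor(1+\epsilon)u+\xi(u)\rfloor$$

is strictly increasing and has the stated range.

Fix $0=u_0<u_1<\dots<u_k\le m$, and put $h_i=u_i-u_{i-1}$. For each $i$, a knot is selected as follows. If $h_i=1$, take the knot $u_i$ at level $s=0$. Otherwise take $s$ with $2^{s+1}\le h_i<2^{s+2}$, and the knot of that level nearest to $u_i$.

The selected variable has weight at least $1/2$ in $\xi(u_i)$, and it does not affect $\xi(u_1),\dots,\xi(u_{i-1})$. Given all other variables, $\xi(u_i)$ is uniform on an interval of length at least $\epsilon h_i/(8\Lambda)$. By successive conditioning, for any $j_1,\dots,j_k$,

$$P\{J(u_i)=j_i\text{ for all }i\}\le\prod_{i=1}^k\frac{8\Lambda}{\epsilon h_i}.$$

Condition on $J'$ and sum over the gaps, using $\sum_{h\le m}1/h\le\Lambda$. This gives $E\binom Nk\le(8\Lambda^2/\epsilon)^k$. Multiply by $\theta^k$ and sum over $k$. □

**Lemma 3.** *In the setting of Section 6.2, let $\zeta>0$. There is a vector $X\in\mathbb R^d$, formed from $(U,Z_1,\dots,Z_{m'})$ and independent noise, with a smooth positive density and the following property. To each $(J,v_1,\dots,v_m)$ corresponds a halfspace $A$ with $P(X\in A)=p$. Averaged over the prior, the events $\{X\in A\}$ and (7) differ with probability at most $\zeta$.*

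*Proof of Lemma 3.* Widely separated weights make one term dominate, as in the classical representation of a decision list by a halfspace. For $M>1$, let

$$X^M=\big(M^{jU}\phi(Z_j)\big)_{j\le m'},$$

padded with zeros. Given $J$, set $c_1=0$ and

$$c_{u+1}=c_u+(u+\tfrac12)\{J(u+1)-J(u)\}.$$

Let $\omega$ equal $M^{-c_u}v_u$ in block $J(u)$ for each $u$, and zero elsewhere. Then

$$\omega^TX^M=\sum_{u=1}^mM^{UJ(u)-c_u}\,v_u^T\phi(Z_{J(u)}).$$

From $u$ to $u+1$, the exponent changes by $(U-u-\frac12)\{J(u+1)-J(u)\}$. It therefore has a unique maximum at $u=U$. Almost surely, for all large $M$, the sum has the sign of $v_U^T\phi(Z_{J(U)})$. Fix $M$ so that this fails with average probability at most $\zeta/4$.

Let $X$ be $X^M$ plus $N(0,\sigma^2I_d)$ noise. For small $\sigma$, the events $\{\omega^TX\ge0\}$ and (7) differ with average probability at most $\zeta/2$. Since $\omega^TX$ has no atoms, its threshold can be moved to make the probability exactly $p$. The set that changes has probability $|P(\omega^TX\ge0)-p|$, whose average is also at most $\zeta/2$. □

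**Lemma 4.** *Condition (9) implies $E_0|L-1|\to0$.*

*Proof of Lemma 4.* Put $\tilde L=E_J\prod_u\tilde L_{u,J(u)}$, so that $\tilde L\le L$. Independence of the groups gives $E_0\tilde L\ge1-m\eta$. For $j\ne j'$, (8) gives $E_0\tilde L_{uj}\tilde L_{uj'}\le1$. Hence, by Lemma 2,

$$E_0\tilde L^2\le E(1+\theta)^N\to1 .$$

Thus $E_0(\tilde L-1)^2\to0$, while $E_0(L-\tilde L)\le m\eta\to0$. □

**Lemma 5.** *For the block in the proof of Theorem 1(b) and $0<t\le1$,*

$$E_0L_w^{1+t}\le\Big[1+q^{-t}\exp\Big\{\frac{t\lambda p}r\,(K+t\delta^2+2p\delta^2)\Big\}\Big]^r .$$

*Proof of Lemma 5.* The variable $L_w$ is a product of $r$ independent factors, one for each segment. Each factor has the form $\bar M=q^{-1}\sum_iM_i$, where $M_i$ is the likelihood ratio of the observations in that segment when slot $i$ is chosen. The Poisson product formula gives $E_0M_i=1$ and

$$E_0M_iM_{i'}=\exp(-\lambda\Delta^2p^2/r)\le1\qquad(i\ne i').$$

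Use symmetry, the subadditivity of $x^t$, and Jensen's inequality under the probability measure $M_1\,dP_0$ to obtain

$$E_0\bar M^{1+t}=E_0M_1\bar M^t\le q^{-t}E_0M_1^{1+t}+\Big(\frac1q\sum_{i>1}E_0M_1M_i\Big)^t\le q^{-t}E_0M_1^{1+t}+1 .$$

It remains to bound $E_0M_1^{1+t}$. For an observation outside the subgroup, Jensen's inequality under $F_2$ gives

$$E_0(1-p\psi)^{1+t}\le(1+p^2\Delta^2)^t\le1+2tp^2\delta^2 .$$

For an observation inside the subgroup, convexity of $x^{-t}$ gives

$$E_0\{1+(1-p)\psi\}^{1+t}=\int\frac{f^{1+t}\,dF_2}{(1-p+pf)^t}\le p+(1-p)\int f^{1+t}dF_2\le1+t(K+t\delta^2).$$

The last step follows by integrating

$$x^{1+t}-1-(1+t)(x-1)\le t\varphi(x)+t^2(x-1)^2 .$$

To check this inequality, note that both sides vanish with their first derivatives at $x=1$. The second derivatives are ordered because $x^{t-1}\le(1-t)/x+t$.

The expected number of observations in the segment is $\lambda p/r$ inside the subgroup and at most $\lambda/r$ outside it. The product formula now gives $E_0M_1^{1+t}\le\exp\{(t\lambda p/r)(K+t\delta^2+2p\delta^2)\}$. □
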